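# Synthesizing Learners Tolerating Noisy Data with Limit Recursive Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

Case and Jain showed that an index for an indexed family of recursive languages can be turned into a machine that learns the family behaviorally correctly from *computable* noisy texts. We enlarge both the texts and the classes to which this applies.

A noisy text is *$d$-timely* if, for almost all $k$, each correct datum $x\le k$ appears between positions $k$ and $d(k)$. The main result synthesizes, for any limit recursive $d$, a learner that succeeds on all $d$-timely noisy texts, whatever their Turing degree. It applies to every class that has a *generating system* of enumeration operators. Indexed families are a special case.

The extension is exact in three respects. First, all indexed families are learnable from $A$-recursive noisy texts iff a single limit recursive function dominates all $A$-recursive functions. Below the halting problem, this means that $A$ is low$_2$. Second, a class of non-high r.e. languages is learnable from computable noisy texts iff it has a generating system. Third, this characterization fails below every high r.e. degree. The counterexample is not learnable from informants with any fixed number of anomalies, which answers a question of Case and Jain.

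## 1 Introduction

Suppose that a machine is shown the elements of an unknown language one at a time, and that it conjectures a grammar after each. The sequence shown is called a *text* [Gol67]. The machine learns *behaviorally correctly*, or **Bc**-learns, if all but finitely many of its conjectures generate the language [CL82]. A *synthesizer* is an algorithm that converts a description of a class of languages into a learner for that class. The classes most often considered are the *indexed families*, which are given by an effective list of decision procedures [Ang80]. Baliga, Case and Jain [BCJ99] gave a synthesizer for the **Bc**-learnable indexed families.

In Stephan's model of noise [Ste97], a text repeats each correct datum infinitely often and may contain finitely many false entries. Arbitrary noisy texts leave little to be learned. By work of Case, Jain, Sharma and Stephan [CJS00, CJS01], an indexed family $\mathcal L$ is **Bc**-learnable from them iff

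$$(\forall L,L'\in\mathcal L)[L\subseteq L'\Rightarrow L=L']. \tag{1}$$

Restricting texts to be computable was known to help **Bc**-learners [CL82, Fre85]. The main theorem of Case and Jain [CJ01, Theorem 13] shows that it removes condition (1) entirely: one can synthesize, for every indexed family, a **Bc**-learner that succeeds on computable noisy texts. They also showed that nothing is gained by restricting texts to be limit recursive [CJ01, Corollaries 7 and 8]; see also Beros [Ber14]. Recent work gets around the limitations of positive data in other ways, for example by annotating the data [CKP26] or by relaxing correctness [CRS26]. We keep plain positive data and exact correctness. In that setting, the results of [CJ01] are the closest known to us.

Two questions arise. Which property of computable texts makes learning possible? And which property of indexed families does?

The conjectures in [CJ01] run candidate programs for the text, in order to inspect entries that have not yet arrived. Our main result (Theorem 5 in Section 4.1) needs no program for the text. It suffices that, for a given limit recursive function $d$, the noisy text $T$ for $L$ satisfies

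$$(\forall^\infty k)\,\big[L\cap[0,k]\subseteq\{T(k),\dots,T(d(k)-1)\}\big]. \tag{2}$$

We call such a text *$d$-timely*. A single $d$ covers all computable noisy texts and also covers texts of every Turing degree. The learner remains computable, even if $d$ outgrows every computable function.

The result needs no decision procedures either. It suffices to have an effective list $\Gamma_0,\Gamma_1,\dots$ of enumeration operators such that each $L$ in the class satisfies

$$(\forall j)(\exists\text{ finite }D\subseteq L)[L\subseteq\Gamma_j(D)]\quad\text{and}\quad(\exists j)[\Gamma_j(L)\subseteq L]. \tag{3}$$

We call such a list a *generating system*.

We prove converses for both hypotheses.

* Corollary 2 determines exactly the oracles $A$ for which the Case–Jain theorem holds with $A$-recursive texts. It does the same for the bounds $d$ in (2), among nondecreasing $d$ with $d(k)\ge4k$.
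* Corollary 3 shows that (3) *characterizes* learnability from computable noisy texts for arbitrary classes of non-high r.e. languages, and so for arbitrary classes of recursive languages. For these classes, each oracle gives one of just two learning criteria (Corollary 4).
* Theorem 7 shows that "non-high" is the exact degree-theoretic boundary. It also shows that $\mathbf{NoisyRecTxtBc}-\mathbf{InfBc}^a\neq\emptyset$ for every $a\in N$. This answers question (i), posed after Theorem 11 of [CJ01].

Several ingredients come from earlier work. Using a dominating function as a time-out is familiar from Adleman and Blum [AB91], whose learners obtain the function from an oracle. Here it is approximated inside the conjectures. Forming conjectures as unions of intersections follows Kurtz and Royer [KR88] and [CJ01, Theorem 19]. Locking sequences are due to Blum and Blum [BB75]. Meeting dense sets by means of a non-dominated function is a standard method of degree theory [JP78, AGM14]. Section 5 uses the major subsets of Lachlan [Lac68] and Lerman [Ler71].

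Section 3 compares the new criteria with the old ones. Section 4 contains the synthesizers and characterizations. Section 5 treats high languages, and Section 6 lists some open problems.

## 2 Preliminaries

### 2.1 Notation and Identification Criteria

For recursion theory we follow [Soa87]. $N$ is the set of natural numbers, and intervals are intervals of $N$. We put $\max\emptyset=0$. "Almost all" and $\forall^\infty$ mean "all but finitely many", and $X\subseteq^*Y$ means that $X-Y$ is finite. The pairing $\langle\cdot,\cdot\rangle$ is a recursive bijection, strictly increasing in each argument.

The $i$-th partial recursive function is $\varphi_i$. Its domain is $W_i$, and $i$ is a *grammar* for $W_i$. The finite part of $W_i$ enumerated in $s$ steps is $W_{i,s}$. A *language* is an r.e. set.

$K$ is the halting problem. A set $A$ is *low* if $A'\le_TK$, and *low$_2$* if $A''\le_TK'$. An r.e. set $B$ is *high* if $K'\le_TB'$. A total function is *limit recursive* if it is $K$-recursive. A *limit program* for $d$ is a program for a total recursive $\delta$ with $d(k)=\lim_s\delta(k,s)$. A function $f$ *dominates* $g$ if $g(k)\le f(k)$ for almost all $k$.

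A *rate* is a nondecreasing function $g$ with $g(k)\ge4k$ for all $k$. Every function $g$ computes a rate above it, namely $k\mapsto\max\{4k,g(0),\dots,g(k)\}$.

A *text* is a map $T:N\to N\cup\{\#\}$, and SEG is the set of finite initial segments of texts. The *content* of a sequence is the set of numbers in it. A sequence is *over $X$* if its content is contained in $X$. We write $T[m:n]$ for $T(m),\dots,T(n-1)$, and $T[n]$ for $T[0:n]$. Concatenation is $\diamond$, and $\preceq$ is the initial segment relation. For $\sigma\in\mathrm{SEG}$ let
$$\|\sigma\|=\max\{|\sigma|,\,1+\max\mathrm{content}(\sigma)\}.$$
For each $n$, only finitely many $\sigma$ have $\|\sigma\|\le n$.

A text with content $L$ is a *text for $L$*. A *noisy text for $L$* is a text in which every element of $L$ occurs infinitely often and only finitely many positions hold numbers outside $L$. If no position does, it is a *fat text for $L$*. An *informant for $L$* lists exactly the pairs $(x,\chi_L(x))$.

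A *machine* is a total recursive map from finite data sequences to grammars. We let $\mathbf M_0,\mathbf M_1,\dots$ be an acceptable numbering of the partial recursive such maps, and read $W_{\mathbf M_i(\sigma)}$ as $\emptyset$ when $\mathbf M_i(\sigma)$ is undefined.

**Definition 1** A noisy text $T$ for $L$ is *$d$-timely* if $L\cap[0,k]\subseteq\mathrm{content}(T[k:d(k)])$ for almost all $k$.

Changing finitely many entries preserves $d$-timeliness. So does replacing $d$ by a function that dominates it.

The *standard text* $S_L$ is defined by $S_L(0)=\#$ and, for $x<2^r$,
$$S_L(2^r+x)=\begin{cases}x,&\text{if }x\in L;\\ \#,&\text{otherwise.}\end{cases}$$
If $2^{r-1}\le k<2^r$, then $[2^r,2^{r+1})\subseteq[k,4k)$. Hence $S_L$ is a fat text for $L$ that is $d$-timely for every rate $d$.

**Definition 2** Let $a\in N$. A machine $\mathbf M$ *$\mathbf{Bc}^a$-identifies $L$ from* a data sequence $T$ if, for almost all $n$, $W_{\mathbf M(T[n])}$ differs from $L$ on at most $a$ numbers. We omit $a$ when it is $0$. Each criterion below requires identification from all the indicated data for $L$.

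| Criterion | Data |
|---|---|
| $\mathbf{TxtBc}^a$ | texts |
| $\mathbf{InfBc}^a$ | informants |
| $\mathbf{Rec}_A\mathbf{TxtBc}^a$ | $A$-recursive texts |
| $\mathbf{NoisyTxtBc}$ | noisy texts |
| $\mathbf{NoisyRecTxtBc}$ | recursive noisy texts |
| $\mathbf{NoisyRec}_A\mathbf{TxtBc}$ | $A$-recursive noisy texts |
| $\mathbf{Timely}_d\mathbf{TxtBc}$ | $d$-timely noisy texts |

For a criterion $\mathbf J$, we write $\mathbf J(\mathbf M)$ for the class of languages that $\mathbf M$ so identifies. We write $\mathcal L\in\mathbf J$ if $\mathcal L\subseteq\mathbf J(\mathbf M)$ for some $\mathbf M$. Neither machines nor grammars have access to an oracle.

**Definition 3** A set $A$ is *uniformly $K$-dominated* if some limit recursive function dominates every total $A$-recursive function.

### 2.2 Indexed Families and Generating Systems

An *enumeration operator* $\Gamma$ is an r.e. set of *axioms* $(D,x)$, where $D$ is a canonically given finite set. It acts by
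$$\Gamma(X)=\{x\mid(\exists D\subseteq X)[(D,x)\in\Gamma]\}.$$

**Definition 4** A *generating system* for $\mathcal L$ is a uniformly r.e. sequence $(\Gamma_j)_{j\in N}$ of enumeration operators such that each $L\in\mathcal L$ satisfies:

(G1) for every $j$ there is a finite $D\subseteq L$ with $L\subseteq\Gamma_j(D)$;

(G2) for some $j$, $\Gamma_j(L)\subseteq L$.

An *index* for the system is an r.e. index for $\{(j,D,x)\mid(D,x)\in\Gamma_j\}$.

For a decision procedure $j$, let $U_j=\{x\mid\varphi_j(x)=1\}$. If all members of $W_i$ are decision procedures, the *indexed family with index $i$* is $\mathcal U_i=\{U_j\mid j\in W_i\}$. Otherwise $\mathcal U_i=\emptyset$. We write $\mathcal G$ for Gold's indexed family, which consists of $N$ and all finite sets.

**Example 1** An index for a generating system for $\mathcal U_i$ can be computed from $i$. Enumerate $W_i$ with repetitions as $v_0,v_1,\dots$. Give $\Gamma_j$ the axiom $(\emptyset,x)$ whenever $\varphi_{v_j}(x)=1$. Give it the axioms $(\{y\},x)$, for all $x$, whenever $\varphi_{v_j}(y)=0$. If $\mathcal U_i\ne\emptyset$, then
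$$\Gamma_j(X)=\begin{cases}U_{v_j},&\text{if }X\subseteq U_{v_j};\\ N,&\text{otherwise.}\end{cases}$$
For (G1), take $D=\emptyset$ if $L\subseteq U_{v_j}$, and otherwise $D=\{y\}$ with $y\in L-U_{v_j}$. For (G2), take $j$ with $U_{v_j}=L$.

**Example 2** Let $\Gamma$ be an enumeration operator with $X\subseteq\Gamma(X)=\Gamma(\Gamma(X))$ for all $X$. The constant sequence $\Gamma$ is a generating system for $\{\Gamma(D)\mid D\text{ finite}\}$. This covers the finitely axiomatizable first-order theories in a recursive signature, including the undecidable ones.

**Example 3** Write $e\otimes X=\{\langle e,x\rangle\mid x\in X\}$. Let $\mathcal L$ consist of the finite sets and the sets $e\otimes U_e$, for all decision procedures $e$. To obtain a generating system, take the operators of Example 1 for the finite sets and add
$$X\mapsto X\cup\{\langle e,x\rangle\mid\varphi_e(x)=1\text{ and }X\cap(e\otimes N)\ne\emptyset\}.$$
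All languages in $\mathcal L$ are recursive. But $\mathcal L$ lies in no indexed family, since the columns of the members of such a family would form an indexed family containing every recursive set. Also $\mathcal L\notin\mathbf{TxtBc}$, by Gold's argument for classes containing all finite sets and an infinite one.

### 2.3 Some Previous Results

The following is the theorem that we extend. It is not used in our proofs.

**Theorem 1** [CJ01, Theorem 13] *There is a recursive $f$ such that $\mathcal U_i\subseteq\mathbf{NoisyRecTxtBc}(\mathbf M_{f(i)})$ for all $i$.*

We use two classical facts.

**Theorem 2** (Martin [Mar66], relativized) *Let $A\le_TB$. Then $B$ computes a function dominating all total $A$-recursive functions iff $A''\le_TB'$.*

**Theorem 3** (Modulus Lemma, see [Soa87]) *Let $B$ be r.e. and let $\psi$ be total and $B$-recursive. There are uniformly recursive total functions $\psi_s$ and a $B$-recursive function $\mu$ such that $\psi_s(x)=\psi(x)$ whenever $s\ge\mu(x)$.*

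By Theorem 2, a set $A\le_TK$ is uniformly $K$-dominated iff it is low$_2$. In particular $\emptyset$ is uniformly $K$-dominated, and hence so is every set of hyperimmune-free degree. Kurtz [Kur81] showed that the uniformly $K$-dominated sets have measure one.

## 3 Comparisons

We first relate timely texts to informants and to $A$-recursive texts.

**Proposition 1** *(a) If $d$ is a rate, then $\mathbf{Timely}_d\mathbf{TxtBc}\subseteq\mathbf{InfBc}$.*

*(b) If $A$ is uniformly $K$-dominated, then there is a limit recursive $d$ such that every $A$-recursive noisy text for a language is $d$-timely.*

PROOF. (a) From an informant for $L$, compute longer and longer initial segments of $S_L$ and give them to the learner.

(b) Let $d_0$ be a limit recursive function dominating all total $A$-recursive functions. Let $b(k)$ be the least $s\ge k$ such that $W_i\cap[0,k]\subseteq W_{i,s}$ for all $i\le k$. Then $d=d_0\circ b$ is limit recursive.

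Let $T$ be an $A$-recursive noisy text for $W_i$. Let $r(s)$ be the least $n$ with $W_{i,s}\subseteq\mathrm{content}(T[s:n])$. This function is total and $A$-recursive. So, for almost all $k$,
$$W_i\cap[0,k]\subseteq W_{i,b(k)}\subseteq\mathrm{content}(T[b(k):r(b(k))])\subseteq\mathrm{content}(T[k:d(k)]).\qquad∎$$

The next lemma supplies the texts for our converse results. The function $\psi$ proposes a continuation of each finite sequence. A rate that is large enough infinitely often suffices to follow infinitely many of the proposals.

**Lemma 1** *Let $B$ be r.e., and let $L_0,L_1,\dots$ be uniformly r.e. Let $\psi:N\times\mathrm{SEG}\to\mathrm{SEG}$ be total and $B$-recursive, with each $\psi(e,\sigma)$ over $L_e$. Then there is a total $B$-recursive $H$ with the following property. For each $e$ and each rate $g$ not dominated by $H$, there are a $g$-recursive fat text for $L_e$ and a $g$-timely fat text for $L_e$, each satisfying*
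$$T[n]\diamond\psi(e,T[n])\preceq T\quad\text{for infinitely many }n. \tag{4}$$

PROOF. Take approximations $\psi_s$ from Theorem 3, and let $L_{e,s}$ be the part of $L_e$ enumerated in $s$ steps. Choose a nondecreasing $B$-recursive $h$ such that, whenever $e\le n$, $\|\sigma\|\le2n$ and $\tau=\psi(e,\sigma)$,

* $\psi_s(e,\sigma)=\tau$ for all $s\ge h(n)$,
* $\tau$ is over $L_{e,h(n)}$, and
* $4n+2\|\tau\|\le h(n)$.

Let $H=h\circ h$. Given $e$ and $g$, put $\ell_0=e+1$ and $\sigma_0=\#^{2\ell_0}$.

> **Stage $r$**
>
> 1. Let $\tau=\psi_{g(\ell_r)}(e,\sigma_r)$. If $\tau$ is over $L_{e,g(\ell_r)}$ and $4\ell_r+2\|\tau\|\le g(\ell_r)$, let $\tau_r$ be $\tau$ followed by enough copies of $\#$ to have length $\|\tau\|$. Otherwise let $\tau_r$ be empty.
> 2. Let $\ell_{r+1}=2\ell_r+|\tau_r|$. Let $\lambda_r$ have length $\ell_{r+1}$, with $\lambda_r(x)=x$ if $x\in L_{e,r}$ and $\lambda_r(x)=\#$ otherwise.
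> 3. Let $\sigma_{r+1}=\sigma_r\diamond\tau_r\diamond\lambda_r$.
>
> **End stage $r$**

By induction, $|\sigma_r|=\|\sigma_r\|=2\ell_r$. In both cases of step 1 we have $2\ell_{r+1}\le g(\ell_r)$. The text $T=\bigcup_r\sigma_r$ is a $g$-recursive fat text for $L_e$.

For the timely text, use $L_e$ in place of $L_{e,r}$ in step 2. If $\ell_r\le k<\ell_{r+1}$, then $\lambda_r$ contains $L_e\cap[0,k]$ and occupies the positions $[\ell_{r+1},2\ell_{r+1})\subseteq[k,g(k))$. So this text is $g$-timely.

It remains to prove (4), for either text. If $g(\ell_r)\ge h(\ell_r)$, then $\tau_r$ begins with $\psi(e,\sigma_r)$. It therefore suffices that this inequality hold infinitely often. Suppose instead that $g(\ell_r)<h(\ell_r)$ for almost all $r$. For large $k$, choose $r$ with $\ell_r\le k<\ell_{r+1}$. Then $\ell_{r+1}\le g(\ell_r)<h(\ell_r)\le h(k)$, and so
$$g(k)\le g(\ell_{r+1})<h(\ell_{r+1})\le h(h(k)).$$
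Thus $H$ dominates $g$, a contradiction. ∎

The following is a routine instance of forcing the jump.

**Lemma 2** *For every limit recursive $H$ there is a low rate not dominated by $H$.*

PROOF. With oracle $K$, build finite sequences of numbers $\gamma_0\preceq\gamma_1\preceq\cdots$, starting from the empty sequence. At step $s$, ask whether some finite $\gamma\succeq\gamma_s$ makes the $s$-th oracle machine halt on input $s$ with all queries answered by $\gamma$. If so, choose such a $\gamma$. Otherwise let $\gamma=\gamma_s$. Obtain $\gamma_{s+1}$ by appending $H(|\gamma|)+1$ to $\gamma$.

The union $g_0$ is not dominated by $H$. The answer at step $s$ decides whether $s\in g_0'$, so $g_0$ is low. Take a $g_0$-recursive rate above $g_0$. ∎

We now identify three restrictions on texts that do not help the learner. Since limit recursive texts include the low ones, part (a) strengthens [CJ01, Corollary 8].

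**Theorem 4** *Let $\mathcal T$ be one of the following collections:*

*(i) the $A$-recursive texts, where $A$ is not uniformly $K$-dominated;*

*(ii) the $d$-timely noisy texts, where $d$ is a rate dominated by no limit recursive function;*

*(iii) the low texts.*

*Then the following hold.*

*(a) From a machine $\mathbf M$ one can compute a machine $\mathbf M'$ that $\mathbf{NoisyTxtBc}$-identifies every language which $\mathbf M$ $\mathbf{Bc}$-identifies from all its noisy texts in $\mathcal T$.*

*(b) For no $a\in N$ does a machine $\mathbf{Bc}^a$-identify every member of $\mathcal G$ from all its fat texts in $\mathcal T$.*

PROOF. In each case $\mathcal T$ is closed under finite changes and contains a fat text for every language. Moreover, for each limit recursive $H$ there is a rate $g$, not dominated by $H$, such that $\mathcal T$ contains all $g$-recursive texts or all $g$-timely noisy texts. This holds by definition in case (i), with $g=d$ in case (ii), and by Lemma 2 in case (iii).

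**Claim 1** *If $\mathbf M$ $\mathbf{Bc}^a$-identifies $L$ from all its fat texts in $\mathcal T$, then there is a $\sigma$ such that, for all $\tau$ over $L$, $W_{\mathbf M(\sigma\diamond\tau)}$ differs from $L$ on at most $a$ numbers.*

PROOF. Suppose not. Given $\sigma$, a search with oracle $K$ finds a $\tau$ over $L$ together with $a+1$ numbers on which $W_{\mathbf M(\sigma\diamond\tau)}$ and $L$ differ. Let $\psi(e,\sigma)$ be this $\tau$. Lemma 1, with $B=K$ and all $L_e=L$, gives a fat text for $L$ in $\mathcal T$ satisfying (4). On this text $\mathbf M$ fails. □

For (b), suppose that $\mathbf M$ is such a machine, and take $\sigma$ from Claim 1 for $L=N$. Choose a fat text in $\mathcal T$ for the finite set $\mathrm{content}(\sigma)$, and overwrite its first $|\sigma|$ entries with $\sigma$. On the resulting fat text, almost all conjectures of $\mathbf M$ generate cofinite sets. This is a contradiction.

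For (a) we adapt the construction of [KR88] and [CJ01, Theorem 19]. Let $(\sigma_q,m_q)_{q\in N}$ effectively list $\mathrm{SEG}\times N$. On input $T[n]$, let $P_q$ be the finite nonempty set of all $\tau$ over $\mathrm{content}(T[m_q:n])$ with $|\tau|\le n$. Put
$$E_q^-=\bigcap_{\tau\in P_q}W_{\mathbf M(\sigma_q\diamond\tau)},\qquad E_q^+=\bigcup_{\tau\in P_q}W_{\mathbf M(\sigma_q\diamond\tau)},$$
$$W_{\mathbf M'(T[n])}=\bigcup_q\Big(E_q^-\cap\bigcap_{r\le q}E_r^+\Big).$$

Suppose that $\mathbf M$ identifies $L$ from all its noisy texts in $\mathcal T$, and let $T$ be any noisy text for $L$. Choose $q^*$ such that $\sigma_{q^*}$ satisfies Claim 1 with $a=0$ and $T[m_{q^*}:\infty]$ is over $L$. Then $E_{q^*}^-=E_{q^*}^+=L$ for every $n$.

Each $\sigma_q$ begins a noisy text for $L$ in $\mathcal T$ whose remainder is over $L$. So there is a $\tau_q$ over $L$ with $W_{\mathbf M(\sigma_q\diamond\tau_q)}=L$. For large $n$, we have $\tau_q\in P_q$ for all $q\le q^*$, and hence $E_q^-\subseteq L\subseteq E_q^+$ for these $q$.

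For such $n$, the term $q=q^*$ of the union equals $L$. Each earlier term lies in $E_q^-\subseteq L$. Each later term lies in $E_{q^*}^+=L$. Thus $W_{\mathbf M'(T[n])}=L$. ∎

## 4 Principal Results on Synthesizers

### 4.1 Synthesizing From Generating Systems and Uniform Decision Indices

We come to the main theorem.

**Theorem 5** *There is a recursive function $f$ such that, if $i$ is an index for a generating system for $\mathcal L$ and $c$ is a limit program for $d$, then*
$$\mathcal L\subseteq\mathbf{Timely}_d\mathbf{TxtBc}(\mathbf M_{f(i,c)}).$$

PROOF. Let $\delta$ be the approximation computed by $c$. Replace $d$ by the function
$$k\mapsto\max\big(\{k+1\}\cup\{\delta(k',s)\mid k'\le k,\ s\in N\}\big).$$
The maximum exists because each $\delta(k',\cdot)$ converges. The new function is at least as large as the old one, so timely texts stay timely. We may therefore assume that $d$ is nondecreasing, that $d(k)>k$, and that the relation "$d(k)>n$" is r.e. uniformly in $c$.

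Let $\Gamma_{j,t}(X)$ be the set of $x\le t$ put into $\Gamma_j(X)$ by the axioms enumerated within $t$ steps. On input $T[n]$, the machine $\mathbf M_{f(i,c)}$ outputs a grammar $prog(T[n])$, defined as follows.

> $W_{prog(T[n])}$
>
> 1. Let $X_n=\{T(k)\mid k<n\text{ and }d(k+1)>n\}-\{\#\}$.
>
>    (\* This is a window on the recent data. Its left end advances very slowly. \*)
> 2. Call $(j,m)$ *accepted at $n$* if every $t$ with $m\le t\le n$ satisfies
> $$d(t)>n\quad\text{or}\quad\Gamma_{j,t}(\mathrm{content}(T[m:t]))\subseteq\mathrm{content}(T[t:n]).$$
>
>    (\* Every prediction of $\Gamma_j$ whose deadline has passed has been confirmed. \*)
> 3. Enumerate
> $$\bigcup_{(j,m)\text{ accepted at }n}\ \ \bigcap_{r\le j+m}\Gamma_r(X_n).$$
>
> **End**

The function $d$ occurs only positively, through the r.e. relation "$d(k)>n$". Hence $X_n$, the set of accepted pairs, and the set in step 3 are r.e. uniformly in $i$, $c$ and $T[n]$. The s-m-n theorem gives $prog$ and $f$.

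Let $T$ be a $d$-timely noisy text for $L\in\mathcal L$. Choose $m^*$ such that $T[m^*:\infty]$ is over $L$ and
$$L\cap[0,k]\subseteq\mathrm{content}(T[k:d(k)])\quad\text{for all }k\ge m^*. \tag{5}$$

**Claim 2** *For each finite $D\subseteq L$, we have $D\subseteq X_n\subseteq L$ for almost all $n$.*

PROOF. Let $k_0=\max(D\cup\{m^*\})$ and let $n\ge d(k_0)$. Every $k<m^*$ has $d(k+1)\le n$, so $X_n\subseteq L$.

Now let $k$ be greatest with $d(k)\le n$. Then $k\ge k_0$, and $d(k'+1)>n$ for all $k'\ge k$. By (5),
$$D\subseteq\mathrm{content}(T[k:d(k)])\subseteq\mathrm{content}(T[k:n])\subseteq X_n.\qquad□$$

By (G2), choose $j^*$ with $\Gamma_{j^*}(L)\subseteq L$.

**Claim 3** *The pair $(j^*,m^*)$ is accepted at every $n$.*

PROOF. Suppose that $m^*\le t\le n$ and $d(t)\le n$. Since $T[m^*:t]$ is over $L$, (5) gives
$$\Gamma_{j^*,t}(\mathrm{content}(T[m^*:t]))\subseteq L\cap[0,t]\subseteq\mathrm{content}(T[t:n]).\qquad□$$

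**Claim 4** *If $\Gamma_j(L)\not\subseteq L$, then each pair $(j,m)$ is accepted at only finitely many $n$.*

PROOF. Take $x\in\Gamma_j(L)-L$. Every element of $L$ occurs after position $m$. So there is a $t\ge\max\{m,m^*\}$ with $x\in\Gamma_{j,t}(\mathrm{content}(T[m:t]))$. The number $x$ does not occur in $T[t:\infty]$. Hence this $t$ prevents acceptance at every $n\ge d(t)$. □

By (G1) and Claims 2 and 4, the following all hold for almost all $n$:

(α) $X_n\subseteq L$;

(β) $L\subseteq\Gamma_r(X_n)$ for every $r\le j^*+m^*$;

(γ) if $j+m<j^*$ and $(j,m)$ is accepted at $n$, then $\Gamma_j(L)\subseteq L$.

Here (β) concerns only finitely many operators, and (γ) only finitely many pairs. Fix such an $n$. Claim 3 and (β) give $L\subseteq W_{prog(T[n])}$. For the reverse inclusion, consider any pair $(j,m)$ accepted at $n$.

*Case 1: $j+m\ge j^*$.* By (α), its term in step 3 lies in $\Gamma_{j^*}(X_n)\subseteq\Gamma_{j^*}(L)\subseteq L$.

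*Case 2: $j+m<j^*$.* By (α) and (γ), its term lies in $\Gamma_j(X_n)\subseteq\Gamma_j(L)\subseteq L$.

Thus $W_{prog(T[n])}=L$. ∎

Example 1 gives the following at once.

**Corollary 1** *There is a recursive $f$ such that, whenever $c$ is a limit program for $d$, $\mathcal U_i\subseteq\mathbf{Timely}_d\mathbf{TxtBc}(\mathbf M_{f(i,c)})$ for all $i$.*

**Remark 1** Theorem 1 follows by taking $d$ from Proposition 1(b) with $A=\emptyset$. If we also arrange that $d(k)\ge8k$, the same learners succeed on texts of every Turing degree. Indeed, let $L$ be recursive and let $x\in L$. Put $S_L$ on the even positions, and code an arbitrary set on the odd positions using $x$ and $\#$. The resulting text is $d$-timely.

The dependence of the learner on $d$ cannot be removed. A machine that worked for all limit recursive $d$ would succeed on all low noisy texts, by Theorem 2 and Proposition 1(b). Theorem 4(b) excludes this for $\mathcal G$.

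The next corollary shows that the extension to noncomputable texts goes as far as possible.

**Corollary 2** *(a) For every set $A$, the following are equivalent.*

1. *$A$ is uniformly $K$-dominated.*
2. *There is a recursive $f$ with $\mathcal U_i\subseteq\mathbf{NoisyRec}_A\mathbf{TxtBc}(\mathbf M_{f(i)})$ for all $i$.*
3. *For some $a\in N$, some machine $\mathbf{Bc}^a$-identifies every member of $\mathcal G$ from all its $A$-recursive fat texts.*

*If $A\le_TK$, these conditions hold iff $A$ is low$_2$.*

*(b) Let $d$ be a rate. All indexed families belong to $\mathbf{Timely}_d\mathbf{TxtBc}$ iff some limit recursive function dominates $d$. In that case the learners can be synthesized.*

PROOF. (a) Corollary 1 and Proposition 1(b) give 1 ⇒ 2. The implication 2 ⇒ 3 is immediate, and Theorem 4(b) gives 3 ⇒ 1. The last assertion follows from Theorem 2.

(b) Apply Corollary 1 to a dominating function. For the converse, use case (ii) of Theorem 4(b). ∎

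### 4.2 Synthesizing From Learners for Computable Texts

We next extract a generating system from a learner. For a machine $\mathbf M$ and $\sigma\in\mathrm{SEG}$, let
$$\Gamma^{\mathbf M}_\sigma(X)=\bigcup\{W_{\mathbf M(\sigma\diamond\tau)}\mid\tau\text{ is over }X\}.$$
Identifying SEG with $N$, these form a uniformly r.e. sequence of enumeration operators. An index for the sequence can be computed from $\mathbf M$.

**Theorem 6** *The sequence $(\Gamma^{\mathbf M}_\sigma)_{\sigma\in\mathrm{SEG}}$ is a generating system for the class of non-high languages in $\mathbf{NoisyRecTxtBc}(\mathbf M)$.*

PROOF. Let $L$ be such a language, and let $T$ be a recursive fat text for $L$. For each $\sigma$, the text $\sigma\diamond T$ is a recursive noisy text for $L$. So $W_{\mathbf M(\sigma\diamond T[n])}=L$ for some $n$, and $D=\mathrm{content}(T[n])$ witnesses (G1).

Suppose that (G2) fails. Then for every $\sigma$ there are a $\tau$ over $L$ and an $x\in W_{\mathbf M(\sigma\diamond\tau)}-L$. A search with oracle $L$ finds such a pair. Let $\psi(e,\sigma)$ be the $\tau$ found.

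Lemma 1, with $B=L$ and all $L_e=L$, gives an $L$-recursive $H$. Since $L$ is not high, Theorem 2 gives a recursive rate not dominated by $H$. So some recursive fat text for $L$ satisfies (4). On this text $\mathbf M$ is wrong infinitely often, a contradiction. ∎

This yields the second main result.

**Corollary 3** *Let $\mathcal L$ be any class of non-high languages, for instance any class of recursive languages. The following are equivalent.*

1. *$\mathcal L\in\mathbf{NoisyRecTxtBc}$.*
2. *$\mathcal L$ has a generating system.*
3. *$\mathcal L\in\mathbf{Timely}_d\mathbf{TxtBc}$ for every limit recursive $d$.*
4. *$\mathcal L\in\mathbf{NoisyRec}_A\mathbf{TxtBc}$ for every uniformly $K$-dominated $A$.*

*A learner for 3 can be computed from a learner for 1 and a limit program for $d$.*

PROOF. Theorem 6 gives 1 ⇒ 2 and Theorem 5 gives 2 ⇒ 3, both effectively. Proposition 1(b) gives 3 ⇒ 4. Taking $A=\emptyset$ gives 4 ⇒ 1. ∎

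Recursive texts are $A$-recursive for every $A$. So Corollary 3 and Theorem 4(a) give a dichotomy.

**Corollary 4** *On classes of non-high languages,*
$$\mathbf{NoisyRec}_A\mathbf{TxtBc}=\begin{cases}\mathbf{NoisyRecTxtBc},&\textit{if }A\textit{ is uniformly }K\textit{-dominated};\\ \mathbf{NoisyTxtBc},&\textit{otherwise.}\end{cases}$$

In particular, $A$-recursive noisy texts allow either every indexed family to be learned, or only those satisfying (1).

## 5 A World of High Languages

We now show that Corollaries 3 and 4 fail below every high r.e. degree. The construction uses a major subset. Lachlan [Lac68] introduced these, and Lerman [Ler71] constructed them in the high degrees. We include a proof of the known special case that we need.

**Lemma 3** (Based on [Lac68, Ler71]) *Let $B$ be a high r.e. set. There are $B$-recursive r.e. sets $F\subseteq C$ such that $C-F$ is infinite and every recursive $R\subseteq^*C$ satisfies $R\subseteq^*F$.*

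PROOF. By Theorem 2, $B$ computes a function $f$ dominating all total recursive functions. Replace $f(k)$ by the maximum of its approximations from Theorem 3. Then $f$ is still $B$-recursive, and "$t\le f(k)$" is r.e.

Let $b_0,b_1,\dots$ be a one-one recursive enumeration of $B$. Put $C_s=\{\langle k,b_t\rangle\mid k\in N,\ t<s\}$ and $C=\bigcup_sC_s$. Define
$$Q(k,s)=\{i\le k\mid\langle k,b_s\rangle\in W_{i,s}\text{ and }[0,k]\subseteq W_{i,s}\cup C_s\},\qquad w(k,s)=\sum_{i\in Q(k,s)}2^{-i},$$
$$F=\{\langle k,b_s\rangle\mid(\exists t<s)[w(k,t)\ge w(k,s)]\text{ or }(\exists t\le f(k))[w(k,t)>w(k,s)]\}.$$
Both $C$ and $F$ are r.e. and $B$-recursive. For fixed $k$, the function $w(k,\cdot)$ takes finitely many values. So column $k$ of $C-F$ is finite. It is also nonempty, as witnessed by the least $s$ maximizing $w(k,s)$.

Call $i$ *good* if $W_i\cup C=N$. Given a recursive $R\subseteq^*C$, choose $e$ with $W_e=N-(R\cap C)$. Then $e$ is good. Let $P$ be the set of good $i\le e$.

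For each $k$, infinitely many $s$ satisfy $\langle k,b_s\rangle\in\bigcap_{i\in P}W_{i,s}$. Otherwise the r.e. set
$$\Big\{x\ \Big|\ (\exists s)\big[\langle k,x\rangle\in\textstyle\bigcap_{i\in P}W_{i,s}-C_s\big]\Big\}$$
would be a finite variant of $N-B$, and $B$ would be recursive. So for $k\ge e$ there is a least $t(k)$ with $P\subseteq Q(k,t(k))$, and it can be computed from $k$.

For almost all $k$, we have $t(k)\le f(k)$, and also $Q(k,s)\cap[0,e]\subseteq P$ for every $s$. Fix such a $k$ and suppose that $\langle k,b_s\rangle\notin F$. Then
$$w(k,s)\ge w(k,t(k))\ge\sum_{i\in P}2^{-i}.$$
Since $\sum_{e<i\le k}2^{-i}<2^{-e}$, this forces $e\in Q(k,s)$. Hence $\langle k,b_s\rangle\notin R$. Therefore $R\cap(C-F)$ is finite, and $R\subseteq^*F$. ∎

**Theorem 7** *Let $B$ be a high r.e. set. There are a class $\mathcal L$ of $B$-recursive languages and a low set $A$ such that:*

*(a) $\mathcal L\in\mathbf{NoisyRecTxtBc}$;*

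*(b) $\mathcal L\notin\mathbf{InfBc}^a$ for every $a\in N$;*

*(c) $\mathcal L\notin\mathbf{Rec}_A\mathbf{TxtBc}^a$ for every $a\in N$, and $\mathcal L\notin\mathbf{NoisyRec}_A\mathbf{TxtBc}$.*

PROOF. Take $F\subseteq C$ from Lemma 3. We build one language $L_e\subseteq e\otimes N$ for each $e$. The language $L_{2i}$ defeats $\mathbf M_i$ on informants, and $L_{2i+1}$ defeats it on $A$-recursive texts.

For $D\subseteq[0,p)$ and $u>p$, define:

* $Z_e(D,p)=e\otimes(D\cup[p,\infty))$;
* $I_e(D,p,u)$, the sequence of pairs $(y,\chi_{Z_e(D,p)}(y))$ for $y<\langle e,u\rangle$, in order of $y$;
* $\tau_e(D,p,u)$, the increasing list of $e\otimes(D\cup[p,u))$.

Define uniformly r.e. sets $V_e(D,p,u)$ as follows.

* If $e=2i$, it consists of the $x$ with $\langle e,x\rangle\in W_{\mathbf M_i(I_e(D,p,u))}$.
* If $e=2i+1$, it consists of the $x$ such that $\langle e,x\rangle\in W_{\mathbf M_i(\sigma\diamond\tau_e(D,p,u))}$ for every $\sigma$ over $e\otimes D$ with $|\sigma|\le p$.

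Fix $e$, which we suppress in the notation for the stages. Let $p_0=0$.

> **Stage $j$**
>
> 1. Go through the sets $D\subseteq[0,p_j)$ in increasing order of $\sum_{x\in D}2^x$. For each, search by dovetailing for
>    * a number $u_j(D)$, greater than $p_j$ and than all $u_j(D')$ found earlier, and
>    * a set $Y_j(D)\subseteq V_e(D,p_j,u_j(D))\cap[u_j(D),\infty)$ with $j+1$ elements.
> 2. If all searches succeed, let $p_{j+1}$ exceed all elements of the sets $Y_j(D)$ and the total number of search steps so far. Go to stage $j+1$.
>
> **End stage $j$**

If the search for $D$ in stage $j$ never ends, we say that $e$ *stalls at $(j,D)$* and put $p_{j+1}=\infty$. Let $J_j=[p_j,p_{j+1})$. Because of the step count in step 2, the relation "stage $j$ is reached and $p_{j+1}>x$" is r.e. in $e,j,x$. Hence the sets $J_j$ are uniformly r.e. for the stages reached.

Let $G_e$ be the least set satisfying the following rules for every completed stage $j$:

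* if $j\in F$, then $J_j\subseteq G_e$;
* if $j\in C$ and $D\subseteq G_e\cap[0,p_j)$, then $[p_j,u_j(D))\subseteq G_e$.

The sets $G_e$ are uniformly r.e. Write $D_j=G_e\cap[0,p_j)$. Since $u_j$ is monotone under inclusion, each completed stage satisfies
$$G_e\cap J_j=\begin{cases}\emptyset,&\text{if }j\notin C;\\ [p_j,u_j(D_j)),&\text{if }j\in C-F;\\ J_j,&\text{if }j\in F.\end{cases} \tag{6}$$
In particular,
$$Y_j(D_j)\cap G_e=\emptyset\quad\text{for completed stages }j\in C-F. \tag{7}$$

Let $L_e=Z_e(D,p_j)$ if $e$ stalls at $(j,D)$, and let $L_e=e\otimes G_e$ if $e$ does not stall. Put $\mathcal L=\{L_e\mid e\in N\}$. Each $L_e$ is infinite and r.e. It is recursive in the first case. In the second, it is $B$-recursive by recursion on $j$ in (6).

**Claim 5** *$\mathcal L\in\mathbf{NoisyRecTxtBc}$.*

PROOF. Take $d$ from Proposition 1(b) for $A=\emptyset$, and form $X_n$ as in the proof of Theorem 5. Claim 2 used only timeliness, so it applies to every recursive noisy text for a language.

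On input $T[n]$, let $e$ be the first component of the last number in $T[n]$, or $0$ if there is none. Output a grammar for the union of

1. $X_n$;
2. $e\otimes G_e$, provided that stage $n$ is reached;
3. $e\otimes J_j$, for each $j$ such that stage $j$ is reached, $\langle e,p_j\rangle\in\mathrm{content}(T[n])$ and $p_{j+1}>n$.

This union is uniformly r.e. Let $T$ be a recursive noisy text for $L_e$. For almost all $n$, the learner uses the correct $e$.

*Case 1: $e$ stalls at $(j,D)$.* For large $n$, item 2 contributes nothing and item 3 contributes exactly $e\otimes[p_j,\infty)$. Also $e\otimes D\subseteq X_n\subseteq L_e$. So the union is $L_e$.

*Case 2: $e$ does not stall.* Item 2 contributes $L_e$, and $X_n\subseteq L_e$ for large $n$. Consider the recursive set
$$R=\{j\mid\langle e,p_j\rangle\in\mathrm{content}(T[p_{j+1}])\}.$$
By (6) and the finiteness of the noise, $R\subseteq^*C$. Hence $R-F$ is finite. Every $j$ used in item 3 belongs to $R$ and has $p_{j+1}>n$. So, for large $n$, every such $j$ belongs to $F$, and then $e\otimes J_j\subseteq L_e$. Again the union is $L_e$. □

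**Claim 6** *Suppose that $e=2i$ and $\mathbf M_i$ $\mathbf{InfBc}^a$-identifies $L_e$, or that $e=2i+1$ and $\mathbf M_i$ $\mathbf{Bc}^a$-identifies $L_e$ from all its recursive texts. Then $e$ does not stall.*

PROOF. Suppose that $e$ stalls at $(j,D)$, so that $L_e=Z_e(D,p_j)$. In the even case, the sequences $I_e(D,p_j,u)$ are longer and longer initial segments of an informant for $L_e$. In the odd case, for each of the finitely many relevant $\sigma$, the sequences $\sigma\diamond\tau_e(D,p_j,u)$ are longer and longer initial segments of a recursive text for $L_e$. In either case $V_e(D,p_j,u)$ is cofinite for almost all $u$. So the search for $D$ succeeds, a contradiction. □

Claim 5 is part (a). For (b), suppose that $\mathbf M_i$ $\mathbf{InfBc}^a$-identifies $\mathcal L$, and let $e=2i$. By Claim 6, $L_e=e\otimes G_e$. Let $I$ be the informant for $L_e$ in increasing order. For $j\in C-F$, (6) gives $I_e(D_j,p_j,u_j(D_j))\preceq I$. The conjecture on this segment enumerates $e\otimes Y_j(D_j)$, which by (7) consists of $j+1$ numbers outside $L_e$. Since $C-F$ is infinite, $\mathbf M_i$ fails on $I$.

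For (c), define $\psi(e,\sigma)$ as follows. Take the least $j\in C-F$ with $j\ge\|\sigma\|$. If stage $j$ for $e$ is completed, let $\psi(e,\sigma)=\tau_e(D_j,p_j,u_j(D_j))$. Otherwise let $\psi(e,\sigma)$ be empty. This function is total and $K$-recursive, and $\psi(e,\sigma)$ is over $e\otimes G_e$ by (6).

Apply Lemma 1 to the oracle $K$ and the languages $e\otimes G_e$, obtaining $H$. By Lemma 2 there is a low rate $g$ not dominated by $H$. Let $A$ be the graph of $g$.

Suppose that $\mathbf M_i$ $\mathbf{Rec}_A\mathbf{TxtBc}^a$-identifies $\mathcal L$, and let $e=2i+1$. By Claim 6, $e$ does not stall. So Lemma 1 gives an $A$-recursive fat text $T$ for $L_e$ satisfying (4). Let $\sigma=T[n]$, and let $j$ be the number used in defining $\psi(e,\sigma)$. Since $\|\sigma\|\le j\le p_j$, the sequence $\sigma$ has length at most $p_j$ and is over $e\otimes D_j$. Therefore
$$e\otimes Y_j(D_j)\subseteq W_{\mathbf M_i(\sigma\diamond\psi(e,\sigma))}.$$
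By (7), this conjecture has more than $n$ errors. By (4), $\mathbf M_i$ fails on $T$.

Finally, an $A$-recursive text $T$ for a language yields the $A$-recursive fat text $T[1]\diamond T[2]\diamond\cdots$ for it, by a uniform procedure. Hence $\mathbf{NoisyRec}_A\mathbf{TxtBc}\subseteq\mathbf{Rec}_A\mathbf{TxtBc}$, which gives the rest of (c). ∎

For the set $A$ of Theorem 7, $\mathbf{NoisyRec}_A\mathbf{TxtBc}$ contains $\mathcal G$ but not $\mathcal L$. It therefore lies strictly between the two criteria of Corollary 4.

**Corollary 5** *For an r.e. set $B$, the following are equivalent.*

1. *$B$ is not high.*
2. *Every class of $B$-recursive languages in $\mathbf{NoisyRecTxtBc}$ has a generating system.*
3. *Every class of $B$-recursive languages in $\mathbf{NoisyRecTxtBc}$ belongs to $\mathbf{InfBc}$.*

PROOF. Theorem 6 gives 1 ⇒ 2. Theorem 5 with $d(k)=4k$, followed by Proposition 1(a), gives 2 ⇒ 3. Theorem 7 gives 3 ⇒ 1. ∎

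## 6 Conclusions and Future Directions

A **Bc**-learner for an indexed family does not need its noisy text to be computable. It needs only a limit recursive bound on the delay with which correct data recur. Theorem 5 synthesizes learners under this assumption for every class with a generating system. Corollary 2 identifies exactly the oracles and rates for which this is possible. Corollaries 3 and 5 show that generating systems account for all learnable classes of non-high languages, and that this degree bound is sharp.

Three problems remain. We have no characterization of $\mathbf{NoisyRecTxtBc}$ for classes containing high languages. We do not know whether Corollary 4 persists when a fixed positive number of anomalies is allowed. Finally, Theorem 7 settles the question of [CJ01] for computable noisy texts, but not its companion for computable noisy informants.
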